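\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Sq}{\mathfrak S}

\title[The martingale Khintchine inequality for $2<p<3$]
{The best constant in the Khintchine type inequality for martingales when $2<p<3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Sq(d)$ be the Chang--Wilson--Wolff square function of a real martingale-difference sequence $d=\{d_1,\ldots,d_n\}$. Karagulyan proved that for $p\ge3$ the best constant $A_p$, independent of $n$, in
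\[
\Big\|\sum_{k=1}^nd_k\Big\|_p\le A_p\|\Sq(d)\|_\infty
\]
is the norm $\|Z\|_p$ of a standard Gaussian variable, and asked for a proof of the same bound for $2<p<3$. We show that this bound fails for every $2<p<3$, and that in this range
\[
A_p=\|Z\|_p\cdot\max_{x\ge0}\left(\frac{|x+1|^p+|x-1|^p}{2\,\E|x+Z|^p}\right)^{1/p}.
\]
For the same exponents, the best constant for sequences of length $n$ satisfies $A_{p,n}^p=A_p^p-\kappa_p/n+o(1/n)$, where $\kappa_p>0$ is determined by an explicit boundary value problem.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Square functions}
Let $\F_0\subset\F_1\subset\ldots\subset\F_n$ be a filtration on a probability space, and let $d=\{d_1,\ldots,d_n\}$ be a bounded real martingale-difference sequence: $d_k$ is $\F_k$-measurable and $\E(d_k|\F_{k-1})=0$. Write $D_k$ for the smallest, up to null sets, $\F_{k-1}$-measurable majorant of $|d_k|$, and put
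\[
\Sq(d)=\Big(\sum_{k=1}^nD_k^2\Big)^{1/2},\qquad S(d)=\Big(\sum_{k=1}^n|d_k|^2\Big)^{1/2}.
\]
A filtration is called discrete if its $\sigma$-algebras are generated by finite or countable partitions. In that case $D_k$ equals $\|\mathbf 1_Vd_k\|_\infty$ on each atom $V$ of $\F_{k-1}$, and $\Sq$ is the square function from the sub-Gaussian estimate of Chang, Wilson and Wolff \cite{CWW}. We shall not need discreteness.

Let $r_1,r_2,\ldots$ be the Rademacher functions. We call $d$ a \emph{Haar sequence} if $\F_k=\sigma(r_1,\ldots,r_k)$, so that $d_k=a_kr_k$ with $a_k$ depending only on $r_1,\ldots,r_{k-1}$. For these sequences $\Sq(d)=S(d)$. Rademacher sums correspond to constant $a_k$.

\subsection{Khintchine type inequalities}
Following \cite{Kar}, set
\[
A_{p,n}=\sup_{d}\frac{\|\sum_{k=1}^nd_k\|_p}{\|\Sq(d)\|_\infty},\qquad A_p=\sup_nA_{p,n},
\]
where $d$ runs over the non-zero sequences of length $n$. Restricting $d$ to the two classes above gives the constants $A_{p,n}(\mathrm{Haar})$ and $A_{p,n}(\mathrm{Rademacher})$. Throughout, $Z$ is a standard Gaussian variable and
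\[
\gamma_p=\|Z\|_p=2^{1/2}\big(\Gamma((p+1)/2)/\sqrt\pi\big)^{1/p}.
\]
For Rademacher sums the last remaining range, $2<p<3$, was settled by Haagerup.

\begin{OldTheorem}[\cite{Haa}]\label{TA}
If $p>2$, then $\sup_nA_{p,n}(\mathrm{Rademacher})=\gamma_p$.
\end{OldTheorem}

When $p\ge3$ and $n$ is fixed, equal coefficients are extremal among Rademacher sums, by the work of Eaton \cite{Eat} and Komorowski \cite{Kom}. Karagulyan showed that they remain extremal among martingales.

\begin{OldTheorem}[\cite{Kar}]\label{TB}
For discrete filtrations, $A_{p,n}=A_{p,n}(\mathrm{Haar})$ whenever $p>2$. If $p\ge3$, then moreover
\begin{equation}\label{kar}
A_{p,n}=A_{p,n}(\mathrm{Rademacher})=\Big\|\frac1{\sqrt n}\sum_{k=1}^nr_k\Big\|_p,\qquad A_p=\gamma_p.
\end{equation}
\end{OldTheorem}

Theorem \ref{TA} suggests that $A_p=\gamma_p$ for $2<p<3$ too, and Problem 1 of \cite{Kar} asks for a proof of this. Problem 2 of \cite{Kar} asks for the Haar and Rademacher constants with fixed $n$ in the same range.

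\subsection{Main results}
We compute $A_p$ for all $2<p<3$, and find that it is larger than $\gamma_p$. The answer involves the functions
\[
\rho(x)=\frac{|x+1|^p+|x-1|^p}2,\qquad
M(x)=\frac{\E|x+Z|^p}{\gamma_p^p}={}_1F_1\Big(-\frac p2;\frac12;-\frac{x^2}2\Big).
\]

\begin{theorem}\label{T1}
Let $2<p<3$. The quotient $\rho/M$ attains its maximum over $[0,\infty)$ at a single point $c=c_p$. We have $c>1$ and
\begin{equation}\label{main}
A_p^p=\frac{\rho(c)}{M(c)}>\gamma_p^p.
\end{equation}
More generally, for every $x\in\R$,
\begin{equation}\label{bell}
\sup\Big\{\E\Big|x+\sum_{k=1}^nd_k\Big|^p:\ n\ge1,\ \|\Sq(d)\|_\infty\le1\Big\}
=\begin{cases}A_p^pM(x),&|x|\le c,\\ \rho(x),&|x|\ge c.\end{cases}
\end{equation}
The supremum does not change if only Haar sequences are admitted.
\end{theorem}

The second theorem gives the exact first-order dependence of the constant on the number of terms. It uses the function
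\[
q(x)=A_p^pM^{(4)}(x)/12,
\]
which will be shown to be positive on $[-c,c]$.

\begin{theorem}\label{T2}
Let $2<p<3$. The problem
\begin{equation}\label{bvp}
\nu''+x\nu'-p\nu+4\sqrt{q\nu}=0,\qquad \nu(\pm c)=0,\qquad \nu>0\text{ on }(-c,c),
\end{equation}
has exactly one solution $\nu\in C^2[-c,c]$, and
\[
A_{p,n}^p=A_{p,n}(\mathrm{Haar})^p=A_p^p-\frac{\nu(0)}n+o\Big(\frac1n\Big),\qquad n\to\infty.
\]
\end{theorem}

In particular, the restriction $p\ge3$ in Theorem \ref{TB} cannot be relaxed to include any exponent in $(2,3)$.

\begin{corollary}\label{C1}
Let $2<p<3$. Then $A_{p,n}(\mathrm{Haar})>\gamma_p\ge A_{p,n}(\mathrm{Rademacher})$ for all sufficiently large $n$. Also, $A_{p,n}(\mathrm{Haar})>\|n^{-1/2}\sum_{k=1}^nr_k\|_p$ for every $n\ge4$.
\end{corollary}

A martingale-difference sequence is conditionally symmetric if $d_k$ and $-d_k$ have the same conditional law given $\F_{k-1}$. For such sequences we can allow vector values and use the classical square function.

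\begin{corollary}\label{C2}
Let $2<p<3$ and let $\mathbb H\ne\{0\}$ be a separable Hilbert space. Every conditionally symmetric $\mathbb H$-valued martingale-difference sequence satisfies
\begin{equation}\label{hilb}
\Big\|\sum_{k=1}^nd_k\Big\|_p\le A_p\|S(d)\|_\infty.
\end{equation}
If $\{h_k\}$ is the $L^\infty$-normalized Haar system and $a_k\in\mathbb H$, then
\begin{equation}\label{haar}
\Big\|\sum_{k=1}^na_kh_k\Big\|_p\le A_p\Big\|\Big(\sum_{k=1}^n|a_k|^2h_k^2\Big)^{1/2}\Big\|_\infty.
\end{equation}
In both inequalities $A_p$ is the best constant independent of $n$.
\end{corollary}

\begin{remark}
Almost extremal martingales are easy to describe. Let $x$ be the current sum and let $t$ be the part of the bound $\Sq^2\le1$ not yet used. The martingale makes small symmetric steps while $|x|<c\sqrt t$. When $|x|=c\sqrt t$, it makes one last step $\pm\sqrt t$. The dependence of the step sizes on the past is essential: convexity and Theorem \ref{TA} give $\|\sum d_k\|_p\le\gamma_p(\sum\|d_k\|_\infty^2)^{1/2}$ for all $p>2$. As a numerical illustration, not used below, $p=5/2$ gives $c\approx1.38$ and $A_p^p\approx1.242$, while $\gamma_p^p\approx1.233$.
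\end{remark}

\begin{remark}
We use the Bellman function method. Gluing a self-similar solution of the heat equation to an obstacle along a parabola is an idea from the work of Davis \cite{Dav} and Wang \cite{Wang} on the comparison of $\|\sum d_k\|_p$ with $\|S(d)\|_p$; see also \cite{HV}. The closest relative of \eqref{bell} is Bollob\'as's function for the weak $(1,1)$ inequality for the dyadic square function \cite{Bol,Ose,HIV}. In fact the sharp constant there is the value of $M(1)/\rho(1)$ for $p=1$. In such problems one has to pass from a differential inequality to an inequality for steps of arbitrary size. We do so by an identity that involves the wave operator along with the heat operator (Lemma \ref{Lwave}).
\end{remark}

\begin{remark}
For general martingales the condition $S(d)\le1$ is much weaker than $\Sq(d)\le1$ and gives only exponential tails. It leads to a different extremal problem, studied by Stolyarov, Vasyunin, Zatitskiy and Zlotnikov \cite{SVZZ}, who found the sharp moment bounds for $1\le p\le2$.
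\end{remark}

\section{Proof of Theorem \ref{T1}}

From now on $2<p<3$. For $x\in\R$ and $t\ge0$ define $B_0(x,t)=|x|^p$ and
\begin{equation}\label{rec}
B_n(x,t)=\max_{0\le a\le\sqrt t}\frac{B_{n-1}(x+a,t-a^2)+B_{n-1}(x-a,t-a^2)}2.
\end{equation}
By induction, $B_n$ is continuous, is convex in $x$, and satisfies $B_n(x,0)=|x|^p$ and $B_n(\lambda x,\lambda^2t)=\lambda^pB_n(x,t)$ for $\lambda>0$. Put $b_n=B_n(\cdot,1)$. Since $|x+a|^p+|x-a|^p$ increases with $a\ge0$, we have $b_1=\rho$.

The first lemma is a version of the reduction to Haar sequences in Theorem \ref{TB}. We prove it by Hoeffding's convexity argument \cite{Hoe}.

\begin{lemma}\label{Lrec}
The number $b_n(x)$ is the maximum of $\E|x+\sum_{k=1}^nd_k|^p$ over the sequences of length $n$ with $\|\Sq(d)\|_\infty\le1$, and it is attained by a Haar sequence. In particular, $A_{p,n}^p=A_{p,n}(\mathrm{Haar})^p=b_n(0)$.
\end{lemma}

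\begin{proof}
Let $X_k=x+\sum_{j\le k}d_j$ and $t_k=1-\sum_{j\le k}D_j^2\ge0$. The variables $X_{k-1}$, $D_k$ and $t_k$ are $\F_{k-1}$-measurable. Bounding the convex function $y\mapsto B_{n-k}(X_{k-1}+y,t_k)$ by its chord over $[-D_k,D_k]$, we get
\[
\E\big(B_{n-k}(X_k,t_k)|\F_{k-1}\big)\le\frac12\sum_\pm B_{n-k}(X_{k-1}\pm D_k,t_k)\le B_{n-k+1}(X_{k-1},t_{k-1}).
\]
Hence $\E|X_n|^p\le B_n(x,1)$. Equality holds throughout if $d_k=a_kr_k$, where $a_k$ is a maximizer in the definition of $B_{n-k+1}(X_{k-1},t_{k-1})$.
\end{proof}

For a function $f$ on $\R$ write $\tilde f(x,t)=t^{p/2}f(x/\sqrt t)$, $t>0$. For $0\le a<1$ let
\[
T_af(x)=\frac12\sum_\pm\tilde f(x\pm a,1-a^2)=(1-a^2)^{p/2}\,\frac{f(x_+)+f(x_-)}2,\qquad x_\pm=\frac{x\pm a}{\sqrt{1-a^2}}.
\]
The operators $T_a$ are linear and preserve order, and \eqref{rec} becomes
\begin{equation}\label{rec1}
b_{n+1}=\max\Big\{\rho,\ \sup_{0\le a<1}T_ab_n\Big\}.
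\end{equation}
We also need the differential operators
\[
Hf=f''+xf'-pf,\qquad Wf=(x^2-1)f''-2(p-1)xf'+p(p-1)f.
\]
Direct differentiation gives
\begin{align}
\tilde f_{xx}-2\tilde f_t&=t^{p/2-1}(Hf)(x/\sqrt t),\label{heat}\\
4t\tilde f_{tt}+2\tilde f_t-\tilde f_{xx}&=t^{p/2-1}(Wf)(x/\sqrt t).\label{wave}
\end{align}
Thus $H$ represents the heat operator, and $W$ represents the wave operator in the variables $x$ and $\sqrt t$.

\begin{lemma}\label{Lwave}
Let $f\in C^1(\R)$ have a locally Lipschitz derivative and be of class $C^2$ outside a finite set. For $x\in\R$ and $0\le a<1$,
\begin{equation}\label{ident}
f(x)-T_af(x)=\frac12\int_0^a\int_{|y-x|\le a-s}\tau^{p/2-2}\big[s^2\,Wf-(1-a^2)\,Hf\big]\Big(\frac y{\sqrt\tau}\Big)\,dy\,ds,
\end{equation}
where $\tau=1-a^2+s^2$.
\end{lemma}

\begin{proof}
Let $V(y,s)=\tilde f(y,1-a^2+s^2)$. D'Alembert's formula reads
\[
V(x,a)-\frac{V(x+a,0)+V(x-a,0)}2=\frac12\int_0^a\int_{|y-x|\le a-s}(V_{ss}-V_{yy})\,dy\,ds.
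\]
It applies to $V$ by mollification, because $V$ has a locally Lipschitz gradient on $\R^2$. The left side is $f(x)-T_af(x)$. Outside finitely many curves, with the derivatives of $\tilde f$ taken at $(y,\tau)$,
\begin{align*}
V_{ss}-V_{yy}&=4s^2\tilde f_{tt}+2\tilde f_t-\tilde f_{xx}\\
&=\frac{s^2}\tau\big(4\tau\tilde f_{tt}+2\tilde f_t-\tilde f_{xx}\big)-\frac{1-a^2}\tau\big(\tilde f_{xx}-2\tilde f_t\big).
\end{align*}
Now use \eqref{heat} and \eqref{wave}.
\end{proof}

The function $M$ is annihilated by one of the operators $H,W$, and $\rho$ by the other. The next lemma also describes the two remaining expressions.

\begin{lemma}\label{Lsign}
\textup{(i)} $W\rho=0$ on $\R$, and $H\rho(x)<0$ for $|x|\ge1$.

\textup{(ii)} $HM=0$ and $WM=M^{(4)}$. The function $e^{x^2/2}M^{(4)}(x)$ decreases on $[0,\infty)$ and is positive on $[0,1]$.
\end{lemma}

\begin{proof}
(i) The function $\phi(x)=|x|^p$ is of class $C^2$, and $\tilde\rho(x,\sigma^2)=\frac12(\phi(x+\sigma)+\phi(x-\sigma))$ solves the wave equation in $(x,\sigma)$. So $W\rho=0$. By \eqref{heat},
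\[
H\rho(x)=\frac{\phi''(x+1)+\phi''(x-1)}2-\frac12\int_{x-1}^{x+1}\phi''(y)\,dy.
\]
This is negative for $|x|\ge1$, since $\phi''(y)=p(p-1)|y|^{p-2}$ is strictly concave on $[0,\infty)$ and on $(-\infty,0]$.

(ii) The function $\tilde M(x,t)=\gamma_p^{-p}\E|x+\sqrt tZ|^p$ satisfies $2\tilde M_t=\tilde M_{xx}$, and hence $4\tilde M_{tt}=\tilde M_{xxxx}$. This gives $HM=0$ and $WM=M^{(4)}$. As $M$ is even and $M(0)=1$, the equation $HM=0$ determines its everywhere convergent power series, which is the hypergeometric series in the introduction. In particular $M^{(4)}(0)=p(p-2)>0$.

Differentiating $HM=0$ four times, we see that $v=M^{(4)}$ solves $v''+xv'+(4-p)v=0$. So the even function $z=e^{x^2/2}v/v(0)$ solves $z''-xz'+(3-p)z=0$, and therefore
\[
z(x)=1-\sum_{j\ge1}z_jx^{2j},\qquad z_1=\frac{3-p}2,\qquad z_{j+1}=\frac{2j+p-3}{(2j+1)(2j+2)}\,z_j.
\]
We have $0<z_{j+1}<z_j/2$ for $j\ge1$. Thus $z$ decreases on $[0,\infty)$, and $z(1)>1-2z_1=p-2>0$.
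\end{proof}

Since $HM=0$, every $C^2$ function $f$ satisfies
\begin{equation}\label{wr}
\big(e^{x^2/2}M^2\,(f/M)'\big)'=e^{x^2/2}M\,Hf.
\end{equation}

\begin{lemma}\label{Lc}
The function $\rho/M$ attains its supremum $K$ over $[0,\infty)$ at exactly one point $c$. Moreover $K>\gamma_p^p$, $c>1$, and $M^{(4)}>0$ on $[-c,c]$.
\end{lemma}

\begin{proof}
We have $|1+y|^p=\sum_{j=0}^4\binom pjy^j+O(|y|^5)$ uniformly for $y\in\R$. Substitute $y=r_1/x$ and $y=Z/x$ and take expectations. The first three moments of $r_1$ and $Z$ agree, and their fourth moments are $1$ and $3$. Hence
\[
\rho(x)-\gamma_p^pM(x)=-2\binom p4x^{p-4}+O(x^{p-5}),\qquad x\to\infty.
\]
As $\binom p4<0$, the quotient $\rho/M$ tends to $\gamma_p^p$ and exceeds this limit for large $x$. So $K>\gamma_p^p$ and the supremum is attained.

Let $c\ge0$ be any maximum point, and put $\delta=KM-\rho$. Then $\delta\ge0$ on $\R$ and $\delta(c)=0$, so $\delta'(c)=0$ and $\delta''(c)\ge0$. By Lemma \ref{Lsign},
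\begin{equation}\label{touch}
KM^{(4)}(c)=W\delta(c)=(c^2-1)\delta''(c).
\end{equation}
For $c\le1$ the left side would be positive and the right side would not. Therefore $c>1$. It follows that $\delta''(c)=H\delta(c)=-H\rho(c)>0$, and \eqref{touch} gives $M^{(4)}(c)>0$. By Lemma \ref{Lsign}(ii), $M^{(4)}>0$ on $[-c,c]$. Finally, \eqref{wr} and Lemma \ref{Lsign}(i) show that $(\rho/M)'$ has at most one zero in $[1,\infty)$. So $c$ is unique.
\end{proof}

Define
\[
b(x)=\begin{cases}KM(x),&|x|\le c,\\ \rho(x),&|x|\ge c,\end{cases}\qquad q=\frac{KM^{(4)}}{12}.
\]
This $q$ will agree with the one in the introduction once we know that $K=A_p^p$. The loss caused by a step of size $a$ is
\[
\Delta(x,a)=b(x)-T_ab(x)\quad(0\le a<1),\qquad\Delta(x,1)=b(x)-\rho(x).
\]
We call a pair $(x,a)$ \emph{inner} if $|x|+a\le c\sqrt{1-a^2}$. For an inner pair the points $x$, $x_+$ and $x_-$ all lie in $[-c,c]$.

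\begin{lemma}\label{Lloss}
The function $\Delta$ is continuous and non-negative on $\R\times[0,1]$, and it is positive when $|x|<c$ and $a>0$. Uniformly over inner pairs,
\begin{equation}\label{quart}
\Delta(x,a)=(q(x)+o(1))\,a^4,\qquad a\to0.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{Lc}, $b-\rho$ is positive on $(-c,c)$, and it vanishes elsewhere. This settles the sign of $\Delta(x,1)$. It also shows that $T_a(b-\rho)\to0$ uniformly as $a\to1$. Since $T_a\rho(x)=\E|x+ar_1+\sqrt{1-a^2}\,r_2|^p$, continuity follows.

The functions $KM$ and $\rho$ agree to first order at $\pm c$, so Lemma \ref{Lwave} applies to $b$. By Lemmas \ref{Lsign} and \ref{Lc},
\[
Hb=0,\ \ Wb>0\quad\text{for }|x|<c;\qquad Hb<0,\ \ Wb=0\quad\text{for }|x|>c.
\]
Hence the integrand in \eqref{ident} is positive almost everywhere, and $\Delta(x,a)>0$ for $0<a<1$. Clearly $\Delta(x,0)=0$.

For an inner pair, $\Delta(x,a)=K(M-T_aM)(x)$. Applying \eqref{ident} to $M$ and using $\int_0^a(a-s)s^2\,ds=a^4/12$, we obtain \eqref{quart}.
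\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We have $b\ge\rho=b_1$ and $b\ge T_ab$. By \eqref{rec1} and induction, $\rho\le b_n\le b$ for all $n\ge1$. So the functions
\[
g_n=b-b_n,\qquad n\ge1,
\]
are continuous, non-negative, and vanish for $|x|\ge c$. With the convention $T_1g=0$ for bounded $g$, relation \eqref{rec1} takes the form
\begin{equation}\label{gap}
g_{n+1}(x)=\inf_{0\le a\le1}\big(\Delta(x,a)+T_ag_n(x)\big).
\end{equation}

Suppose that $|x|\le c$ and the pair $(x,a)$ is not inner. By continuity there is $a'\in[0,a)$ with $|x|+a'=c\sqrt{1-a'^2}$. The pair $(x,a')$ is inner, and one of its points $x_\pm$ is an endpoint of $[-c,c]$, where $g_n$ vanishes. Call the other point $x'$. Using $a'$ in \eqref{gap} together with \eqref{quart}, we get, for small $a$,
\begin{equation}\label{edge}
g_{n+1}(x)\le La^4+\tfrac12g_n(x'),\qquad|x'|\le c,\quad|x'-x|\le La.
\end{equation}
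Here and below $L$ denotes constants depending only on $p$.

Let $\mu_n=\max g_n$ and fix a small $a>0$. If $(x,a)$ is inner, then \eqref{gap} and \eqref{quart} give $g_{n+1}(x)\le La^4+(1-a^2)\mu_n$. At the other points of $[-c,c]$ the same bound follows from \eqref{edge}. Thus $\mu_{n+1}\le La^4+(1-a^2)\mu_n$, which implies $\limsup\mu_n\le La^2$. Letting $a\to0$, we conclude that
\begin{equation}\label{conv}
g_n\to0\quad\text{uniformly on }\R.
\end{equation}
By Lemma \ref{Lrec}, the supremum in \eqref{bell} equals $b(x)$, both for general and for Haar sequences. At $x=0$ this gives $A_p^p=K$. The remaining assertions are contained in Lemma \ref{Lc}.
\end{proof}

\section{Proof of Theorem \ref{T2}}

We show that $ng_n\to\nu$ uniformly on $[-c,c]$. The method is comparison with strict sub- and supersolutions, as is customary for monotone approximation schemes (cf.\ \cite{BS}). For $f\in C^2(\R)$, Taylor's formula in $a$ and \eqref{heat} give
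\begin{equation}\label{tay}
T_af=f+\frac{a^2}2\big(Hf+o(1)\big),\qquad a\to0,
\end{equation}
uniformly on compact sets. We begin by solving \eqref{bvp} with the standard monotone iteration.

\begin{lemma}\label{Lnu}
Problem \eqref{bvp} has a solution in $C^2[-c,c]$. Every such solution satisfies $\nu'(c)<0<\nu'(-c)$ and $\nu''(\pm c)>0$.
\end{lemma}

\begin{proof}
If $f\in C^2[-c,c]$, $Hf\le0$ and $f(\pm c)\ge0$, then $f\ge0$, because $Hf>0$ at a negative interior minimum. Consequently, for continuous $F$ the problem $-Hf=F$, $f(\pm c)=0$, has a unique solution $f=\mathcal GF$. The Green operator $\mathcal G$ has a continuous kernel and preserves order.

Let $\nu_0=\varepsilon(c^2-x^2)^2$. Since $\min_{[-c,c]}q>0$, for small $\varepsilon>0$ we have
\[
-H\nu_0=\varepsilon(c^2-x^2)\big(4+4x^2+p(c^2-x^2)\big)-8\varepsilon x^2\le4\sqrt{q\nu_0}.
\]
A large constant $R$ satisfies $R\ge\nu_0$ and $-HR=pR\ge4\sqrt{qR}$. Put $\nu_{j+1}=\mathcal G(4\sqrt{q\nu_j})$. The maximum principle gives $\nu_0\le\nu_1\le\ldots\le R$. The limit satisfies $\nu=\mathcal G(4\sqrt{q\nu})$. So it is continuous, hence of class $C^2$, and it solves \eqref{bvp}.

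For any solution $\nu$, identity \eqref{wr} shows that $e^{x^2/2}M^2(\nu/M)'$ is strictly decreasing on $[-c,c]$. By Rolle's theorem it vanishes at an interior point. Hence $\nu'(c)<0<\nu'(-c)$, and the equation gives $\nu''(\pm c)=\mp c\,\nu'(\pm c)>0$.
\end{proof}

\begin{lemma}\label{Lup}
Let $\Psi\in C^2[-c,c]$ satisfy $\Psi>0$ and $H\Psi+4\sqrt{q\Psi}<0$ on $[-c,c]$. Then there is an integer $l$ such that $g_n\le\Psi/(n+l)$ on $[-c,c]$ for all large $n$.
\end{lemma}

\begin{proof}
We claim that there is $N$ such that, for all $m\ge N$ and $n\ge1$,
\begin{equation}\label{step}
g_n\le\frac\Psi m\ \text{ on }[-c,c]\quad\Longrightarrow\quad g_{n+1}\le\frac\Psi{m+1}\ \text{ on }[-c,c].
\end{equation}
This suffices: by \eqref{conv} we have $g_{n_0}\le\Psi/N$ for some $n_0$, and we can take $l=N-n_0$.

Extend $\Psi$ to a $C^2$ function on $\R$, and assume the left side of \eqref{step}. Given $x\in[-c,c]$, define $a>0$ by
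\[
a^2=\frac1m\sqrt{\Psi(x)/q(x)}.
\]
The error terms below refer to $m\to\infty$ and are uniform in $x$ and $n$. If $(x,a)$ is inner, then \eqref{gap}, \eqref{quart} and \eqref{tay} give, at the point $x$,
\begin{align*}
g_{n+1}&\le qa^4+\frac\Psi m+\frac{a^2}{2m}H\Psi+o(m^{-2})\\
&=\frac\Psi{m+1}+\frac1{2m^2}\sqrt{\frac\Psi q}\,\big(H\Psi+4\sqrt{q\Psi}\big)+o(m^{-2}).
\end{align*}
The coefficient of $m^{-2}$ is negative and bounded away from zero. If $(x,a)$ is not inner, then \eqref{edge} gives
\[
g_{n+1}(x)\le\frac{\Psi(x)+o(1)}{2m},
\]
and $\Psi$ is bounded away from zero. In both cases $g_{n+1}(x)\le\Psi(x)/(m+1)$ for large $m$, which proves \eqref{step}.
\end{proof}

\begin{lemma}\label{Llow}
Let $I=[-c',c']$ with $0<c'<c$. Suppose that $\psi\in C^2(I)$ is non-negative, $\psi(\pm c')=0$, $\psi'(c')<0<\psi'(-c')$, and $H\psi+4\sqrt{q\psi}>0$ on $I$. Extend $\psi$ by zero outside $I$. Then there is $N$ such that $g_n\ge\psi/(n+N)$ on $\R$ for all $n\ge1$.
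\end{lemma}

\begin{proof}
We first show that for all large $m$,
\begin{equation}\label{sub}
\psi(x)-T_a\psi(x)\le m\Delta(x,a)+\frac{\psi(x)}{m+1},\qquad x\in\R,\quad0\le a\le1.
\end{equation}
For $x\notin I$ the left side is not positive, so let $x\in I$. Choose $\beta\in(0,1)$ with $H\psi+4\beta\sqrt{q\psi}>0$ on $I$. Let $\psi_*\in C^2(\R)$ coincide with $\psi$ on $I$. The conditions at $\pm c'$ imply that $\psi\ge\psi_*$ in a neighbourhood of $I$. Also, $(x,a)$ is inner for all $x\in I$ once $a$ is small. By \eqref{tay}, applied to $\psi_*$, and by \eqref{quart}, there is $a_0\in(0,1)$ such that
\[
\psi-T_a\psi\le2\beta a^2\sqrt{q\psi},\qquad\Delta(\cdot,a)\ge\beta qa^4\qquad\text{on }I,\quad0\le a\le a_0.
\]
For these $a$, if $m/(m+1)\ge\beta$, the arithmetic-geometric mean inequality gives
\[
m\Delta+\frac\psi{m+1}\ge2\sqrt{\beta\Delta\psi}\ge2\beta a^2\sqrt{q\psi},
\]
and \eqref{sub} follows. On $I\times[a_0,1]$ the function $\Delta$ has a positive minimum, by Lemma \ref{Lloss}, while the left side of \eqref{sub} is at most $\max\psi$. So \eqref{sub} holds there too when $m$ is large.

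Inequality \eqref{sub} can be rewritten as $\psi/(m+1)\le\Delta(\cdot,a)+T_a\psi/m$. In view of \eqref{gap}, for large $m$ the bound $g_n\ge\psi/m$ implies $g_{n+1}\ge\psi/(m+1)$. Since $g_1=b-\rho$ has a positive minimum on $I$, we have $g_1\ge\psi/(1+N)$ for large $N$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\nu$ be any solution of \eqref{bvp}. We approximate it uniformly by functions satisfying the hypotheses of the last two lemmas.

Fix $\theta>1$ and, for small $\eta>0$, put
\[
\Psi=\theta\nu+\eta(c^2-x^2)+\eta^3.
\]
By Lemma \ref{Lnu} the quotient $(c^2-x^2)/\nu$ is bounded on $(-c,c)$. So for small $\eta$ we have $\Psi\le\theta^2\nu+\eta^3$, and hence $\sqrt\Psi\le\theta\sqrt\nu+\eta^{3/2}$. Since $H(c^2-x^2)\le-2$ on $[-c,c]$ and $H1<0$,
\[
H\Psi+4\sqrt{q\Psi}\le\theta\big(H\nu+4\sqrt{q\nu}\big)-2\eta+4\eta^{3/2}\sqrt q=-2\eta+4\eta^{3/2}\sqrt q<0.
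\]
Thus Lemma \ref{Lup} applies to $\Psi$ for all sufficiently small $\eta$.

Next fix $0<\theta<1$. For $\lambda>1$ put $\psi(x)=\theta\nu(\lambda x)$, $|x|\le c'=c/\lambda$. Writing $y=\lambda x$, we get from \eqref{bvp}
\[
\big(H\psi+4\sqrt{q\psi}\big)(x)=\theta(\lambda^2-1)\nu''(y)+4\sqrt{\nu(y)}\Big(\sqrt{\theta q(y/\lambda)}-\theta\sqrt{q(y)}\Big).
\]
As $\lambda\to1$, the last bracket tends uniformly to the positive function $(\sqrt\theta-\theta)\sqrt q$. By Lemma \ref{Lnu} there is $c_0\in(0,c)$ such that $\nu''(y)>0$ for $c_0\le|y|\le c$. For these $y$, and $\lambda$ close to $1$, the first term is positive and the second is non-negative. For $|y|\le c_0$ the second term stays above a positive constant as $\lambda\to1$, while the first tends to zero uniformly. Thus Lemma \ref{Llow} applies to $\psi$ for all $\lambda$ sufficiently close to $1$.

The functions $\Psi$ and $\psi$ can be made arbitrarily close to $\nu$ in the uniform norm on $[-c,c]$. Lemmas \ref{Lup} and \ref{Llow} therefore show that $ng_n\to\nu$ uniformly on $[-c,c]$. Since $g_n$ does not depend on the choice of $\nu$, the solution of \eqref{bvp} is unique. It remains to note that $g_n(0)=A_p^p-A_{p,n}^p$ and $A_{p,n}=A_{p,n}(\mathrm{Haar})$, by Lemma \ref{Lrec} and Theorem \ref{T1}.
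\end{proof}

\section{Proofs of corollaries}

\begin{proof}[Proof of Corollary \ref{C1}]
The first assertion follows from $A_{p,n}(\mathrm{Haar})\to A_p>\gamma_p$ and Theorem \ref{TA}.

For the second, start from $d_k=r_k/\sqrt n$. On the event $r_1=\ldots=r_{n-2}=1$ replace $d_{n-1}$ by $\sqrt{2/n}\,r_{n-1}$ and $d_n$ by $0$. The square function is still equal to $1$, and the $p$-th moment of the sum changes by
\[
2^{2-n}(2/n)^{p/2}\,(\rho-T_a\rho)(x),\qquad a=\frac1{\sqrt2},\quad x=\frac{n-2}{\sqrt2}\ge2a.
\]
In the domain of integration in \eqref{ident} we have $y\ge x-a+s\ge a+s\ge\sqrt\tau$. So the change is positive by Lemma \ref{Lsign}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Let $B=\tilde b$, extended continuously by $B(x,0)=|x|^p$. By Lemma \ref{Lloss} and homogeneity,
\begin{equation}\label{mi}
\tfrac12\big(B(x+a,t)+B(x-a,t)\big)\le B(x,t+a^2),\qquad x\in\R,\quad a,t\ge0.
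\end{equation}
We claim that $B_x\le2xB_t$ for $x\ge0$ and $t>0$. It is enough to take $t=1$. On $[0,c]$ we have $2B_t=KM''$. This function increases there, because $M'''(0)=0$ and $M^{(4)}>0$. Hence $B_x=K\int_0^xM''\le2xB_t$. For $x\ge c>1$,
\[
2xB_t-B_x=\frac p2(x^2-1)\big((x+1)^{p-2}-(x-1)^{p-2}\big)>0.
\]
The claim shows that $x\mapsto B(x,R-x^2)$ is non-increasing on $[0,\sqrt R]$ for every $R>0$.

Let $\xi,\zeta\in\mathbb H$ with $|\zeta|^2\le t$, and set
\[
x=\tfrac12\big(|\xi+\zeta|+|\xi-\zeta|\big),\qquad a=\tfrac12\big||\xi+\zeta|-|\xi-\zeta|\big|.
\]
Then $x\ge|\xi|$, and $x^2+a^2=|\xi|^2+|\zeta|^2$ by the parallelogram law. From \eqref{mi} and the monotonicity just proved,
\[
\frac12\sum_\pm B\big(|\xi\pm\zeta|,t-|\zeta|^2\big)\le B\big(x,t+|\xi|^2-x^2\big)\le B(|\xi|,t).
\]
If $d$ is conditionally symmetric and $S(d)\le1$, it follows that
\[
B\Big(\Big|\sum_{j\le k}d_j\Big|,\ 1-\sum_{j\le k}|d_j|^2\Big),\qquad k=0,1,\ldots,n,
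\]
is a supermartingale. Since $B(x,t)\ge|x|^p$ and $B(0,1)=A_p^p$, we obtain \eqref{hilb}.

To deduce \eqref{haar}, multiply the Haar sum by an independent random sign and group its terms by generations, with the constant term first. This produces a conditionally symmetric sequence and changes neither side of the inequality. Both bounds are sharp already for real Haar sequences, by Theorem \ref{T1}.
\end{proof}

\section{Open problems}

Theorem \ref{T2} answers the Haar part of Problem 2 in \cite{Kar} only asymptotically. For fixed $n$ the constant is determined by the recursion \eqref{rec}, which we have not solved in closed form.

\begin{problem}
For $2<p<3$ and fixed $n$, describe the Haar sequences at which $A_{p,n}$ is attained.
\end{problem}

Conditional symmetry was used in the proof of Corollary \ref{C2}, whereas Theorem \ref{T1} requires no symmetry.

\begin{problem}
Let $2<p<3$. Does $\|\sum_{k=1}^nd_k\|_p\le A_p\|\Sq(d)\|_\infty$ hold for all martingale-difference sequences with values in a Hilbert space?
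\end{problem}

\begin{thebibliography}{99}

\bibitem{BS} G. Barles and P. E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal. \textbf{4} (1991), 271--283.

\bibitem{Bol} B. Bollob\'as, \emph{Martingale inequalities}, Math. Proc. Cambridge Philos. Soc. \textbf{87} (1980), 377--382.

\bibitem{CWW} S.-Y. A. Chang, J. M. Wilson and T. H. Wolff, \emph{Some weighted norm inequalities concerning the Schr\"odinger operators}, Comment. Math. Helv. \textbf{60} (1985), 217--246.

\bibitem{Dav} B. Davis, \emph{On the $L^p$ norms of stochastic integrals and other martingales}, Duke Math. J. \textbf{43} (1976), 697--704.

\bibitem{Eat} M. L. Eaton, \emph{A note on symmetric Bernoulli random variables}, Ann. Math. Statist. \textbf{41} (1970), 1223--1226.

\bibitem{Haa} U. Haagerup, \emph{The best constants in the Khintchine inequality}, Studia Math. \textbf{70} (1981), 231--283.

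\bibitem{Hoe} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{HIV} I. Holmes, P. Ivanisvili and A. Volberg, \emph{The sharp constant in the weak $(1,1)$ inequality for the square function: a new proof}, arXiv:1710.01346.

\bibitem{HV} I. Holmes and A. Volberg, \emph{Obstacle problems generated by the estimates of square function}, arXiv:1809.06469.

\bibitem{Kar} G. A. Karagulyan, \emph{On the best constants in Khintchine type inequalities for martingales}, arXiv:2401.16153.

\bibitem{Kom} R. Komorowski, \emph{On the best possible constants in the Khintchine inequality for $p\ge3$}, Bull. London Math. Soc. \textbf{20} (1988), 73--75.

\bibitem{Ose} A. Os\c ekowski, \emph{On the best constant in the weak type inequality for the square function of a conditionally symmetric martingale}, Statist. Probab. Lett. \textbf{79} (2009), 1536--1538.

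\bibitem{SVZZ} D. Stolyarov, V. Vasyunin, P. Zatitskiy and I. Zlotnikov, \emph{Sharp moment estimates for martingales with uniformly bounded square functions}, arXiv:2102.11568.

\bibitem{Wang} G. Wang, \emph{Sharp square-function inequalities for conditionally symmetric martingales}, Trans. Amer. Math. Soc. \textbf{328} (1991), 393--419.

\end{thebibliography}
\end{document}
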